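# A short proof of the hyperplane bound on the number of causal pieces in spiking neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of causal pieces of a single-spike neural network limits how well it can approximate. Dold, Elbrächter and Petersen bounded this number by constructing polyhedral partitions layer by layer while tracking their symmetries and the dimensions of their images. We give a short, self-contained proof of the same bound, with the same constants, which needs none of this construction. It fixes one spike time in the narrowest preceding layer and treats the other spike times of that layer as the variables. The same count gives their refinement for Dirac-$\delta$ synapses, and one verification covers all four of their neuron models. In an appendix, a separate argument lowers their width exponent for the two continuous models from $(4L-3)(N_0-1)$ to $(2L-1)(N_0-1)$, where $L$ is the depth and $N_0$ the input dimension.

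## 1 Introduction

In a spiking neural network (SNN) whose neurons fire at most once, a spike can only influence neurons that have not yet fired. Each input therefore selects a subnetwork, and the inputs selecting the same subnetwork form a *causal piece*. For certain neuron models and smooth targets, the approximation error of an SNN $\Phi$ with $\mathfrak C(\Phi)$ pieces is at least of order $\mathfrak C(\Phi)^{-2}$ [2, Theorem 1]. Upper bounds on $\mathfrak C(\Phi)$ thus show what an architecture cannot do.

The main bound of Dold, Elbrächter and Petersen [1, Theorem 5.7] concerns neurons that are piecewise affine after a change of the time coordinate. Suppose that, once the order of $n$ incoming spikes is known, a neuron has at most $p(n)$ regimes, distinguished by at most $h(n)$ affine tests. For layer widths $N_0,\dots,N_L$, put

$$
d_\ell:=\min_{0\le r\le \ell}(N_r-1),\qquad S(d,H):=\sum_{j=0}^d2^j\binom Hj .
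$$

The bound reads

$$
\boxed{\ \mathfrak C_\diamond(\Phi)\le\prod_{\ell=1}^L S\Big(d_{\ell-1},\tbinom{N_{\ell-1}}2\Big)\,\min\Big\{p(N_{\ell-1})^{N_\ell},\ S\big(d_{\ell-1},N_\ell\,h(N_{\ell-1})\big)\Big\},\ } \tag{1}
$$

where $\diamond\in\{<,\le\}$ specifies how simultaneous spikes are treated.

Most of the work in [1] goes into obtaining the dimension $d_{\ell-1}$. That proof builds polyhedral partitions of the input space under a three-part induction hypothesis. It propagates the dimension and the symmetry of the image of every region, and it passes to a normalised section of each image. A second construction of this kind treats neurons that fire only when a spike arrives.

We show that the regions and their images need not be studied. Shifting all inputs in time changes no discrete decision anywhere in the network. When counting the decisions of layer $\ell$, we may therefore prescribe one spike time in *any* earlier layer, and we choose the narrowest. Given the earlier decisions, everything entering layer $\ell$ is then an affine function of at most $d_{\ell-1}$ numbers. An elementary count of sign patterns gives (1) (Theorem 5.4).

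The refinement for Dirac-$\delta$ synapses follows from the same count (Corollary 5.5), and the four model-specific proofs of [1] reduce to one lemma (Lemma 6.1). We recover all the explicit bounds behind the middle column of Table 1, without using any external result. Appendix A, which the rest of the paper does not need, improves the first row by means of Helly's theorem.

| Model | Bound of [1], reproved here | Appendix A |
|---|---|---|
| ReLU-type response; nLIF with exponential synapses | $\mathcal O(N^{(4L-3)(N_0-1)})$ | $\mathcal O(N^{(2L-1)(N_0-1)})$ |
| LIF with Dirac-$\delta$ synapses | $\mathcal O(N^{L(N_0-1)})$ | |
| nLIF with Dirac-$\delta$ synapses | $\mathcal O(1)$ | |
| Arbitrary dynamics | $e^{2(L-1)N\log N+\mathcal O(N)}$ | |

**Table 1.** Growth in the maximum width $N$, with $N_0$ and $L$ fixed. LIF and nLIF stand for leaky and non-leaky integrate-and-fire.

## 2 Related work

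Causal pieces were introduced by Dold and Petersen [2]. Singh, Montúfar and Kutyniok [3] proved upper and lower bounds for ReLU-type neurons with positive weights.

The closest work is [1], to which the bounds in Sections 4–6 are due. From it we retain the model assumptions, the idea of conditioning on the order of arrivals, and the tests of the potential at arrival times. Our contribution in Sections 5 and 6 is the shorter derivation. Section 4 is included for completeness: its argument is essentially [1, Remark 4.7], and the underlying enumeration is Brewbaker's [4]. We do not revisit the lower bounds of [1].

Multiplying numbers of sign patterns over layers is a standard technique for artificial neural networks; see Bartlett, Maiorov and Meir [5]. The effect of narrow layers was identified by Montúfar [6] and refined by Serra, Tjandraatmadja and Ramalingam [7]. Removing a variable by time-shift invariance is also familiar, and [1] does so on the input of each layer. Doing it at the bottleneck is what makes dimension tracking unnecessary.

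Lemma 5.3 is classical. It is deduced in [1] from the face counts of [8], whereas we use the usual deletion–restriction argument (cf. [9]). The exponential time coordinate appears in the work of Mostafa [10].

The appendix borrows the lexicographic-minimum argument from the standard proof of the fractional Helly theorem [11, Section 8.1]. Overlays of convex partitions were used for region counting by Goujon, Etemadi and Unser [12]. A related reduction to small subarrangements appears in [13].

## 3 Background

Write $[n]:=\{1,\dots,n\}$. Throughout, $\Phi$ is a feedforward single-spike network with depth $L$, widths $N_0,\dots,N_L$ and fixed parameters. On input $t^{(0)}=b\in\mathbb R^{N_0}$, neuron $i$ of layer $\ell$ has spike time $t_i^{(\ell)}\in\mathbb R\cup\{\infty\}$. A neuron with spike time $\infty$ is *silent*, and a layer is silent if all its neurons are.

**Definition 3.1 (Causal sets and pieces).** Let $\diamond\in\{<,\le\}$. The *causal set* of neuron $i$ in layer $\ell\in[L]$ is $\{j: t_j^{(\ell-1)}\diamond t_i^{(\ell)}\}$ if the neuron fires, and $\emptyset$ otherwise. The *causal subnetwork* is obtained by starting from the output neurons, following causal sets backwards, and listing the non-input neurons reached together with their causal sets. The number of causal pieces $\mathfrak C_\diamond(\Phi)$ is the number of causal subnetworks that occur as $b$ ranges over $\mathbb R^{N_0}$.

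We only use that the causal sets of all neurons determine the causal subnetwork.

**Definition 3.2 (Neuron models).** A neuron with real weights $w_j$, threshold $\vartheta>0$ and incoming spike times $s_j$ has potential

$$
u(t)=\sum_{j:\,s_j\le t}w_j\,\varepsilon(t-s_j)
$$

and spike time $\inf\{t:u(t)\ge\vartheta\}$, with $\inf\emptyset=\infty$. We consider four kernels, with a time constant $\tau>0$ shared by the network.

- The *continuous models* are the ReLU-type response, $\varepsilon(s)=s$, and nLIF with exponential synapses, $\varepsilon(s)=1-e^{-s/\tau}$.
- The *Dirac-$\delta$ models* are LIF, $\varepsilon(s)=e^{-s/\tau}$, and nLIF, $\varepsilon(s)=1$.

As in [1], networks of these neurons have no delays.

## 4 Combinatoric upper bound for arbitrary neuron models

The poly-Bernoulli numbers are

$$
\mathcal B_n^{(-k)}=\sum_{m=0}^{\min(n,k)}(m!)^2{n+1\brace m+1}{k+1\brace m+1},
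$$

where braces denote Stirling numbers of the second kind.

**Theorem 4.1** ([1, Theorem 4.6])**.** *If all neurons of a layer receive the same spike times, then $\mathfrak C_\diamond(\Phi)\le\prod_{\ell=1}^L\mathcal B_{N_\ell}^{(-N_{\ell-1})}$. Moreover, $\mathfrak C_\diamond(\Phi)\le(N+1)^{2NL}$ for $N=\max_\ell N_\ell$.*

*Proof.* Consider a layer with $n$ neurons and $k$ inputs, and sort the inputs by arrival time. Every causal set is an initial segment of this list, so there are at most $k!(k+1)^n\le(N+1)^{2N}$ tuples of causal sets.

For the finer count, let $C_1\subsetneq\dots\subsetneq C_m$ be the nonempty causal sets. Label each neuron by the index of its causal set and each input by the index of the first set containing it, using $0$ if there is none. The two labellings determine the tuple, and each uses all of $1,\dots,m$. Adjoining a dummy element with label $0$ shows that there are $m!{n+1\brace m+1}$ and $m!{k+1\brace m+1}$ such labellings, respectively. Sum over $m$ and multiply over the layers. ∎

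## 5 Short derivation of the hyperplane bound

We state the assumptions, prove (1), and then read off the refinement for neurons that fire at arrival times.

### 5.1 Assumptions on the neuron model

Let $\rho\colon\mathbb R\to D$ be an increasing bijection, where one of the following holds:

- **(T)** $D=\mathbb R$, and $\Gamma$ is the group of translations.
- **(H)** $D=(0,\infty)$ or $D=(-\infty,0)$, and $\Gamma$ is the group of positive scalings.

In both cases, $\Gamma$ consists of increasing maps and can move any point of $D$ to any other. Nothing else about $\Gamma$ is needed for (1). The maps $\rho$ and $\gamma\in\Gamma$ fix $\infty$ and act on vectors componentwise. We write $x^{(\ell)}:=\rho(t^{(\ell)})$ for the transformed spike times.

Suppose that $y\in(D\cup\{\infty\})^n$ has a nonempty set $J$ of finite coordinates. Its *weak order* $G=(G_1,\dots,G_q)$ is the partition of $J$ into blocks of equal value, listed in increasing order. We regard the set $Q_G$ of all vectors with weak order $G$ as a subset of $\mathbb R^J$.

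**Assumption 5.1.** Each neuron is given by a map $f=f_i^{(\ell)}\colon(D\cup\{\infty\})^{N_{\ell-1}}\to D\cup\{\infty\}$ with $x_i^{(\ell)}=f(x^{(\ell-1)})$ and $f(\infty,\dots,\infty)=\infty$. There are nondecreasing functions $p\colon\mathbb N\to\mathbb N$ and $h\colon\mathbb N\to\mathbb N_0$ with the following property. For each neuron and each weak order $G$ of a nonempty $J\subseteq[N_{\ell-1}]$, there are a partition of $Q_G$ into at most $p(|J|)$ *cells* and at most $h(|J|)$ affine *tests* $\mathbb R^J\to\mathbb R$ such that:

- **(i)** On each cell the causal set is constant, and $f$ is affine or identically $\infty$.
- **(ii)** Two points of $Q_G$ with the same test signs in $\{-1,0,1\}$ lie in the same cell.
- **(iii)** For $y\in Q_G$ and $\gamma\in\Gamma$, the points $y$ and $\gamma y$ lie in the same cell, and $f(\gamma y)=\gamma f(y)$.

*Remark 5.2.* This is implied by [1, Assumption 5.5], which additionally asks for polyhedral cells and for $f(y)\ge\min_jy_j$. In place of (iii), it requires that the tests are translation invariant in case (T) or linear in case (H), and that $f(\gamma y)=\gamma f(y)$ whenever $f(y)$ is finite. Then $y$ and $\gamma y$ have the same test signs, so they share a cell by (ii), and (i) covers the case $f(y)=\infty$.

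### 5.2 The general bound

**Lemma 5.3.** *On an affine space of dimension at most $d$, any $H$ affine functions have at most $S(d,H)$ sign patterns in $\{-1,0,1\}^H$.*

*Proof.* We use induction on $H$. The claim is clear if $H=0$ or $d=0$, and a constant function can be discarded. So assume that the zero set $Z$ of the last function has dimension at most $d-1$. Each pattern of the other functions is realised on a convex set. Hence it has only one extension unless it occurs on $Z$, in which case it has at most three. The total is at most $S(d,H-1)+2S(d-1,H-1)$, which equals $S(d,H)$ by Pascal's rule. ∎

**Theorem 5.4** ([1, Theorem 5.7])**.** *Under Assumption 5.1, the bound (1) holds.*

*Proof.* Given an input, let $G^\ell$ be the weak order of $x^{(\ell-1)}$. Let $A^\ell$ list, for each neuron of layer $\ell$, the cell containing $x^{(\ell-1)}$. Leave both blank if layer $\ell-1$ is silent. We call

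$$
(G^1,A^1),\dots,(G^L,A^L)
$$

the *record* of the input. By (i), the record determines all causal sets, so it suffices to count records. By (iii), applying $\gamma\in\Gamma$ to $x^{(0)}$ applies it to every $x^{(\ell)}$ and leaves the record unchanged.

Fix the first $\ell-1$ pairs of a record. We count the possible next pairs. By (i), the fixed pairs determine which neurons fire in layers $0,\dots,\ell-1$. They also determine affine maps taking the finite coordinates of each of these layers to those of the next, up to layer $\ell-1$. If one of these layers is silent, the next pair is blank. Otherwise, choose a narrowest layer $r\in\{0,\dots,\ell-1\}$, a neuron $j$ that fires in it, and a point $a\in D$.

After applying a suitable $\gamma$, every possible next pair is realised by an input with $x_j^{(r)}=a$. For such inputs, the finite part of $x^{(\ell-1)}$ is a fixed affine function of the other finite coordinates of $x^{(r)}$, of which there are at most $N_r-1=d_{\ell-1}$. It therefore lies in a fixed affine space $E$ of dimension at most $d_{\ell-1}$.

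Now apply Lemma 5.3 on $E$ twice. The order $G^\ell$ is determined by the signs of at most $\binom{N_{\ell-1}}2$ coordinate differences. Given $G^\ell$, the list $A^\ell$ has at most $p(N_{\ell-1})^{N_\ell}$ values, and by (ii) it is determined by the signs of at most $N_\ell h(N_{\ell-1})$ tests. So the number of next pairs is at most the $\ell$-th factor of (1). Multiplying over $\ell$ completes the proof. ∎

Let $R(n):=\sum_{q=1}^nq!{n\brace q}$, the number of weak orders of $[n]$.

**Corollary 5.5** ([1, Corollary 5.8])**.** *In addition to Assumption 5.1, suppose that every finite value $f_i^{(\ell)}(y)$ is a coordinate of $y$. Suppose also that, for weak orders with $q$ blocks, there are at most $p(q)$ cells and $h(q)$ tests. Then*

$$
\mathfrak C_\diamond(\Phi)\le R(N_0)\prod_{\ell=1}^L\min\Big\{p(d_{\ell-1}+1)^{N_\ell},\ S\big(d_{\ell-1},N_\ell\,h(d_{\ell-1}+1)\big)\Big\}.
$$

*Proof.* A neuron firing at the time of the $k$-th block has the first $k-1$ blocks as its causal set if $\diamond$ is $<$, and the first $k$ blocks if $\diamond$ is $\le$. By (i), its cell therefore determines whether it fires and with which block. Thus $(G^\ell,A^\ell)$ determines $G^{\ell+1}$. In the preceding count, the only weak order to be chosen is $G^1$, in at most $R(N_0)$ ways.

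Moreover, each finite spike time occurs in all earlier layers, so $G^\ell$ has at most $d_{\ell-1}+1$ blocks. We may therefore evaluate $p$ and $h$ at $d_{\ell-1}+1$ when counting $A^\ell$. ∎

## 6 Hyperplane bounds for the four neuron models

### 6.1 A common verification

**Lemma 6.1.** *Assumption 5.1 holds with $p(n)=n$ and $h(n)=n-1$ for the continuous models when $\diamond$ is $<$, and for the Dirac-$\delta$ models with either $\diamond$. The Dirac-$\delta$ models also satisfy the hypotheses of Corollary 5.5. For nLIF with Dirac-$\delta$ synapses, one can take $p=1$ and $h=0$.*

*Proof.* A neuron without incoming spikes is silent. Fix a neuron and a weak order $G=(G_1,\dots,G_q)$. For $y\in Q_G$, let $\eta_k$ be the common value of $y$ on $G_k$, and let $\eta_{q+1}:=\infty$. Put

$$
K_k:=G_1\cup\dots\cup G_k,\qquad W_k:=\sum_{j\in K_k}w_j,\qquad Y_k:=\sum_{j\in K_k}w_jy_j,
$$

with $K_0:=\emptyset$. For $z=\rho(t)\in[\eta_k,\eta_{k+1})$, the difference $u(t)-\vartheta$ has the sign of the following affine function $\varphi_k(z,y)$.

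| Kernel $\varepsilon(s)$ | $\rho(t)$ | $\varphi_k(z,y)$ | $u(t)-\vartheta$ |
|---|---|---|---|
| $s$ | $t$ | $W_kz-Y_k-\vartheta$ | $\varphi_k$ |
| $1-e^{-s/\tau}$ | $e^{t/\tau}$ | $(W_k-\vartheta)z-Y_k$ | $\varphi_k/z$ |
| $e^{-s/\tau}$ | $e^{t/\tau}$ | $Y_k-\vartheta z$ | $\varphi_k/z$ |
| $1$ | $t$ | $W_k-\vartheta$ | $\varphi_k$ |

Let $\kappa(y)$ be the first $k$ for which the potential at the $k$-th arrival is at least $\vartheta$, and let $\kappa(y):=q+1$ if there is none. We take the nonempty level sets of $\kappa$ as cells.

The potential at the first arrival is $\varepsilon(0)W_1$, which does not depend on $y$. So $\kappa$ is either always or never $1$. Hence there are at most $q$ cells, and the $q-1$ tests $\varphi_k(\eta_k,y)$, $2\le k\le q$, satisfy (ii). In each row of the table, $\Gamma$ acts by shifting the time $t$. Since $u$ depends only on time differences, (iii) holds. It remains to check (i).

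*Dirac-$\delta$ models.* Between arrivals, the potential is constant or decays towards $0<\vartheta$. Hence $f(y)=\eta_\kappa$. If this is finite, the causal set is $K_{\kappa-1}$ or $K_\kappa$, according to $\diamond$. This gives (i) and the hypotheses of Corollary 5.5. For nLIF, $\kappa$ is constant on $Q_G$, so one cell and no tests suffice.

*Continuous models.* Here $\varepsilon(0)=0$, so $k:=\kappa-1\ge1$. The potential is continuous and is monotone between consecutive arrivals, so it stays below $\vartheta$ up to and including the $k$-th arrival. If $k<q$, it reaches $\vartheta$ by the next arrival, which forces the coefficient of $z$ in $\varphi_k$ to be positive. If $k=q$, it reaches $\vartheta$ exactly when that coefficient is positive. The coefficient does not depend on $y$. Thus either the neuron is silent on the whole cell, or $f(y)\in(\eta_k,\eta_{k+1}]$ is the root of $\varphi_k(\cdot,y)$ on the whole cell. This root is affine in $y$, and the causal set is $K_k$. ∎

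### 6.2 The resulting bounds

**Theorem 6.2** ([1, Theorems 6.1, 6.2, 6.4 and 6.6])**.** *For the ReLU-type response model and for nLIF with exponential synapses,*

$$
\mathfrak C_<(\Phi)\le\prod_{\ell=1}^LS\Big(d_{\ell-1},\tbinom{N_{\ell-1}}2\Big)\min\Big\{N_{\ell-1}^{N_\ell},\ S\big(d_{\ell-1},N_\ell(N_{\ell-1}-1)\big)\Big\}.
$$

*For LIF with Dirac-$\delta$ synapses and either $\diamond$,*

$$
\mathfrak C_\diamond(\Phi)\le R(N_0)\prod_{\ell=1}^L\min\Big\{(d_{\ell-1}+1)^{N_\ell},\ S\big(d_{\ell-1},N_\ell d_{\ell-1}\big)\Big\}.
$$

*For nLIF with Dirac-$\delta$ synapses and either $\diamond$, we have $\mathfrak C_\diamond(\Phi)\le R(N_0)$.*

*Proof.* Insert the functions $p$ and $h$ of Lemma 6.1 into Theorem 5.4 for the first bound, and into Corollary 5.5 for the other two. ∎

For fixed $d$, we have $S(d,H)=\mathcal O(H^d)$. In the first bound, the first layer therefore contributes $\mathcal O(N^{N_0-1})$ and each later layer $\mathcal O(N^{4(N_0-1)})$. In the second, each layer contributes $\mathcal O(N^{N_0-1})$. These are the orders in the middle column of Table 1.

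## A Appendix: a smaller exponent for the continuous models

The bound (1) pays for the whole order of arrivals before any potential is tested. In the concrete models, however, the test at one arrival only needs the comparisons involving that arrival. We exploit this using Helly's theorem [11, Section 1.3]: *if finitely many convex sets in $\mathbb R^d$ have no common point, then some $d+1$ or fewer of them have no common point.*

A *convex partition* of $X\subseteq\mathbb R^d$ is a partition into finitely many nonempty convex *regions*. The *overlay* of several partitions is their common refinement.

**Lemma A.1.** *Let $m\ge d\ge1$, and take $m$ convex partitions of $X\subseteq\mathbb R^d$, not necessarily distinct. If the overlay of any $d$ of them has at most $c$ regions, then the overlay of all of them has at most $\binom mdc$ regions.*

*Proof.* Choose one point in each region of the full overlay. For a region $P$ of one of the partitions, let $\widehat P\subseteq P$ be the convex hull of the chosen points in $P$.

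Given a region $P_1\cap\dots\cap P_m$ of the full overlay, let $v$ be the lexicographically smallest point of the nonempty compact set $\bigcap_i\widehat P_i$. The points of $\mathbb R^d$ lexicographically smaller than $v$ form a convex set $B$, and $B,\widehat P_1,\dots,\widehat P_m$ have no common point. Helly's theorem gives at most $d+1$ of these sets with no common point. They include $B$, because all the others contain $v$.

So $v$ is the smallest point of $\bigcap_{i\in I}\widehat P_i$ for some $I\subseteq[m]$ with $|I|=d$. The pair $(I,(P_i)_{i\in I})$ determines $v$, and hence the region. There are at most $\binom mdc$ such pairs. ∎

**Theorem A.2.** *For the ReLU-type response model and for nLIF with exponential synapses,*

$$
\mathfrak C_<(\Phi)\le\Big(N_L\prod_{\ell=0}^{L-1}8e^3N_\ell^2\Big)^{N_0-1}.
$$

*For fixed $N_0$ and $L$, this is $\mathcal O(N^{(2L-1)(N_0-1)})$.*

*Proof.* By shifting time, we fix the first input. The remaining transformed inputs range over the convex set $X=D^d$, where $d=N_0-1$. If $d=0$, there is one piece, so assume $d\ge1$.

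For a finite family $\mathcal F$ of convex partitions of $X$, let $c(\mathcal F)$ be the largest number of regions in an overlay of $d$ members, with repetitions allowed. Suppose that each member of $\mathcal F'$ is obtained by overlaying $m$ members of $\mathcal F$ and splitting each region into at most $k$ convex sets. An overlay of $d$ members of $\mathcal F'$ then splits each region of an overlay of $md$ members of $\mathcal F$ into at most $k^d$ sets. Lemma A.1 gives

$$
c(\mathcal F')\le k^d\binom{md}d\,c(\mathcal F)\le(ekm)^d\,c(\mathcal F). \tag{2}
$$

We assign to each neuron a convex partition of $X$ with two properties on every region:

- The neuron's transformed spike time is affine or identically $\infty$.
- Its causal set and all causal sets in earlier layers are constant.

Input neurons receive the partition $\{X\}$, so their family has $c=1$. Given the partitions for layer $\ell-1$, write $n=N_{\ell-1}$ and $y=x^{(\ell-1)}$, and form three successive families.

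1. For each $(j,j')\in[n]^2$, overlay the partitions of neurons $j$ and $j'$. Split each region according to whether $y_{j'}\le y_j$. On a region, this condition is constant or an affine inequality, so both parts are convex.
2. For each $(i,j)\in[N_\ell]\times[n]$, overlay the $n$ partitions from step 1 with this $j$. The set $\{j':y_{j'}\le y_j\}$ is then constant on each region. Where $y_j$ is finite, split according to whether the potential of neuron $i$ at that arrival is at least $\vartheta$. By the table in Lemma 6.1, this is an affine inequality.
3. For each $i\in[N_\ell]$, overlay the $n$ partitions from step 2 with this $i$.

The partition in step 3 refines all partitions of layer $\ell-1$. On each of its regions, either that layer is silent, or both the weak order of $y$ and the index $\kappa$ of neuron $i$ are constant. By the proof of Lemma 6.1, this partition has the two required properties for neuron $i$.

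The three steps have $(m,k)=(2,2)$, $(n,2)$ and $(n,1)$. By (2), together they multiply $c$ by at most $(8e^3n^2)^d$.

Finally, let $\mathcal F_L$ be the family of the $N_L$ output partitions. Their overlay has at most $N_L^d\,c(\mathcal F_L)$ regions, by Lemma A.1 if $N_L\ge d$ and trivially otherwise. All causal sets are constant on each of these regions, which proves the bound. ∎
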